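\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ov}{\overline}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\fl}{\operatorname{fl}}

\begin{document}

\title{Sharp averaging rates for robust optimal stopping\\ with fast regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal stopping under relative entropy ambiguity, driven by a Markov chain
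with time-scale parameter $\ve$. Lv, Wu, Xiong and Zhang obtained the convergence of the value
function as $\ve\to0$, without a rate, in dimension one and for a regime-independent payoff.
We allow the payoff to depend on the regime and prove a uniform error bound of \emph{order $\ve$ in
every dimension}, attained by an explicit stopping rule. Here the data are bounded and Lipschitz,
the diffusion matrix is uniformly elliptic and $C^{1,1}$, and the payoffs are maxima of finitely many
uniformly transversal $C^{2,\beta}$ functions. There is no logarithmic loss, and nothing is
assumed about the free boundary. The key step is a Dini estimate for the stopping region that holds
uniformly at regular, singular and degenerate points. In dimension one, bounded Lipschitz payoffs
suffice if they agree within each group of fast states. For possibly degenerate one-dimensional
models with bounded drift and volatility, Lipschitz data and Lipschitz value functions, we obtain
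the order $\sqrt{\ve}$ locally uniformly. Both orders are sharp. As an application, we obtain the order $\ve$
for a stock selling problem.
\end{abstract}

\section{Introduction}

In a robust optimal stopping problem, a decision maker chooses when to stop while an adversary
distorts the model and pays a relative entropy penalty; see Hansen and Sargent \cite{HS} for this
description of ambiguity. If the coefficients are modulated by a Markov chain with $m$ states,
the value function solves a system of $m$ variational inequalities with quadratic gradient terms.
When the states form groups within which the chain jumps at rates of order $1/\ve$, one replaces
each group by a single state and averages the coefficients (see Yin and Zhang \cite{YZ}).
Lv, Wu, Xiong and Zhang \cite[Theorem 6.2]{LWXZ} studied this reduction and showed that the value
function $V^{\ve}$ converges to the value function $V^{0}$ of the averaged problem. They work in
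dimension one, and they assume that the value function is Lipschitz and that the payoff does not
depend on the regime. Their proof is by compactness and gives no rate.

Without stopping, and for smooth data, the error of averaging is known to be of order $\ve$; see
Nguyen and Yin \cite{NY}, Sun and Xie \cite[Theorem 2.5]{SX}, who use test functions of class $C^{4}$, and
Cotton \cite{Cot}, who treats early exercise numerically. Less is known when decisions are involved.
Chen, Li and Wu \cite{CLW} proved convergence for mean field optimal switching, and Mitake and Tran
\cite{MT} studied first-order Hamilton-Jacobi systems with fast switching. Dumitrescu, Gutierrez Pineda
and Tankov \cite[Theorem 1]{DGT} obtained errors of order $\ve^{1/6}$ and $\ve^{1/3}$ for mean field
stopping games with a fast diffusion factor that does not enter the volatility.

The obstruction to the order $\ve$ is the free boundary. The usual expansion needs four derivatives
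of $V^{0}$, whereas already $D^{2}V^{0}$ jumps across the boundary of the stopping region. In dimension
$d\geq2$ the first-order term involves a singular integral of the indicator of that region. Singular
integrals of bounded functions may diverge logarithmically, and the region may have cusps or
infinitely many components.

We show that this divergence does not occur. After formulating the problem in Section \ref{PF},
we collect the probabilistic tools in Section \ref{VT}. Section \ref{SR} contains the geometric
estimate for the stopping region, and Section \ref{CE} converts it into a bound for a corrector.
The convergence rates are proved in Section \ref{TTS} and applied to stock selling in Section \ref{SS}.

The paper makes three contributions.
(i) The main result, Theorem \ref{main}, gives $\|V^{\ve}-V^{0}\|\leq C\ve$ in every dimension,
together with a $C\ve$-optimal stopping rule. It requires bounded Lipschitz data, a uniformly
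elliptic $C^{1,1}$ diffusion matrix, and payoffs that are maxima of finitely many uniformly
transversal $C^{2,\beta}$ functions. The volatility and the payoff may depend on the fast states, and
the limit payoff is the \emph{maximum} over each group. No regularity of the value function or of the
free boundary is assumed.
(ii) Theorem \ref{dini} shows that, in the obstacle problem with Lipschitz coefficients and a
H\"older source, the \emph{even part} of the reaction term has Dini mean oscillation uniformly at all
points. The source may vanish or change sign.
(iii) In dimension one the order $\ve$ persists for bounded Lipschitz payoffs that agree within groups
(Theorem \ref{oned}). In the possibly degenerate setting of \cite{LWXZ}, with bounded drift and
volatility and with regime-dependent payoffs, the order is $\sqrt{\ve}$ (Theorem \ref{degenerate}).
All these rates are sharp (Remark \ref{sharp}).

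Several ideas are borrowed. The cancellation of even kernels on half-spaces is familiar from
Bertozzi and Constantin \cite{BC} and Mateu, Orobitg and Verdera \cite{MOV}, who consider
$C^{1,\beta}$ domains. Section \ref{SR} uses the monotonicity formula of Weiss \cite{We}, the
classification of blow-ups of Caffarelli \cite{Caf}, a standard improvement of flatness, and the
projection onto harmonic quadratic polynomials as in Andersson, Lindgren and Shahgholian \cite{ALS}.
Using the size of this projection as a Lyapunov function is close to arguments for the uniqueness of
blow-ups in obstacle-type problems, and we claim no originality for that device. Our point is the
estimate that is uniform in the base point, and its use in averaging. The proof of Theorem
\ref{degenerate} combines the classical time change of one-dimensional diffusions with the perturbed
test functions of Evans \cite{Ev}, in the quantitative form of Capuzzo-Dolcetta and Ishii \cite{CDI}.

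\section{Problem formulation}\label{PF}

We write $B_{\rho}(x)$ for an open ball in $\R^{d}$, $B_{\rho}=B_{\rho}(0)$,
$A:A'=\operatorname{tr}(AA')$, $\langle x\rangle=1+|x|$, and $\|\cdot\|$ for the supremum norm.
A function $w(x,i)$ on $\R^{d}\times\M$, where $\M=\{1,\ldots,m\}$, is identified with the vector $(w_{i}(x))$.

On the canonical space, let $B^{\mathbb{P}}$ be a $d$-dimensional Brownian motion and $\alpha$ an
independent Markov chain on $\M$ with generator $Q=(\lambda_{ij})$. Let $\mathcal{S}$ be the set of
stopping times of their filtration $\{\mathcal{F}_{t}\}$. The reference model is
\[
dX_{t}=b(X_{t},\alpha_{t})dt+\sigma(X_{t},\alpha_{t})dB^{\mathbb{P}}_{t},\qquad
X_{0}=x\in\R^{d},\quad\alpha_{0}=i.
\]
Fix $r,\theta>0$. A progressively measurable $\R^{d}$-valued process $q$ belongs to $\mathcal{U}$ if
the stochastic exponential of $\int q\cdot dB^{\mathbb{P}}$ is a martingale and the measure $\mathbb{Q}$
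with this density process satisfies $\EQ\int_{0}^{\infty}e^{-rt}|q_{t}|^{2}dt<\infty$.
Under $\mathbb{Q}$ the drift of $X$ is $b+\sigma q$, and $\alpha$ is an $\mathcal{F}_{t}$-Markov chain
with the same generator. The reward and the value function are
\begin{gather*}
J(x,i;\tau,q)=\EQ\bigg[\int_{0}^{\tau}e^{-rt}\Big(f(X_{t},\alpha_{t})+\frac{|q_{t}|^{2}}{2\theta}\Big)dt
+e^{-r\tau}g(X_{\tau},\alpha_{\tau})\bigg],\\
V(x,i)=\sup_{\tau\in\mathcal{S}}\inf_{q\in\mathcal{U}}J(x,i;\tau,q),
\end{gather*}
where the terminal term is zero on $\{\tau=\infty\}$. Our basic assumption is:

\medskip
(H1) The functions $b,\sigma,f,g$ are Lipschitz in $x$, and $b,\sigma$ are bounded.
\medskip

Since $g\leq V\leq\sup_{\tau}J(\cdot\,;\tau,0)$, we have, uniformly in $Q$,
\begin{equation}\label{apriori}
|V(x,i)|\leq C\langle x\rangle,\qquad\|V\|\leq\|f\|/r+\|g\|.
\end{equation}
Put $a=\sigma\sigma^{\top}$ and $\cL_{i}=\frac12a_{i}:D^{2}+b_{i}\cdot D$. The HJB equation is
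\begin{equation}\label{HJB}
\min\{\cH[v],v-g\}=0,\qquad
\cH[v]_{i}=rv_{i}-\cL_{i}v_{i}+\frac{\theta}{2}|\sigma_{i}^{\top}Dv_{i}|^{2}-(Qv)_{i}-f_{i}.
\end{equation}
The Cole-Hopf substitution $W_{i}=e^{-\theta v_{i}}$ gives
\begin{equation}\label{CH}
\theta W_{i}\cH[v]_{i}=\cL_{i}W_{i}+\theta W_{i}\big(rv_{i}-(Qv)_{i}-f_{i}\big).
\end{equation}

We are interested in generators of the form
\[
Q^{\ve}=\frac1\ve\tQ+\hQ,\qquad\tQ=(\widetilde{\lambda}_{ij})=\operatorname{diag}\{\tQ^{1},\ldots,\tQ^{L}\},
\qquad0<\ve\leq1.
\]
Here $\hQ$ is a generator, and $\tQ^{k}$ is an irreducible generator on a group $\M_{k}$ with
stationary distribution $(\nu_{i})_{i\in\M_{k}}$. Let $k(i)$ be the index of the group containing $i$.
We write $V^{\ve}$ and $\cH^{\ve}$ when $Q=Q^{\ve}$. The \emph{limit problem} has regimes
$1,\ldots,L$ and data
\[
(\ov{b},\ov{a},\ov{f})_{k}=\sum_{i\in\M_{k}}\nu_{i}(b,a,f)_{i},\qquad
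\ov{Q}_{kl}=\sum_{i\in\M_{k}}\sum_{j\in\M_{l}}\nu_{i}\hQ_{ij},\qquad
\ov{g}_{k}=\max_{i\in\M_{k}}g_{i},
\]
with $\ov{\sigma}=\ov{a}^{1/2}$. Its value function and operator are denoted by $V^{0}$ and $\ov{\cH}$.
The function $\ov{\sigma}$ is Lipschitz if $d=1$, and also under the first of the following two
assumptions.

\medskip
(H2) The matrices $a_{i}$ are uniformly positive definite, $Da_{i}$ is Lipschitz, and $f,g$ are bounded.

\medskip
(H3) There are $\beta\in(0,\frac12]$, $c_{0}>0$ and finite sets $\mathcal{G}_{k}\subset C^{2,\beta}_{b}(\R^{d})$
such that each $g_{i}$, $i\in\M_{k}$, is the pointwise maximum of some members of $\mathcal{G}_{k}$, and
\[
|\varphi-\widetilde{\varphi}|+|D\varphi-D\widetilde{\varphi}|\geq c_{0}\quad\text{on }\R^{d}
\qquad\text{for distinct }\varphi,\widetilde{\varphi}\in\mathcal{G}_{k}.
\]
After discarding unused members, we have $\ov{g}_{k}=\max\mathcal{G}_{k}$.

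\begin{remark}
Assumption (H3) holds if $g$ is a regime-independent $C^{2,\beta}_{b}$ function, or such a function minus a
regime-dependent fee. It also holds for basket puts $(K_{i}-\sum_{l}e^{x_{l}})^{+}$ with $K_{i}>0$.
Indeed, take the pieces $0$ and $K_{i}-\varsigma(\sum_{l}e^{x_{l}})$, where $\varsigma$ is smooth,
nondecreasing, eventually constant, and equal to the identity on $[0,1+\max_{i}K_{i}]$.
\end{remark}

\begin{remark}
Boundedness of $b$ and $\sigma$ is not listed among the assumptions of \cite{LWXZ}. It is, however,
used in the proof of their uniqueness result \cite[Theorem 3.6]{LWXZ}, through which they identify the
limit. Some restriction is needed there: for $b=rx$ and $\sigma=f=g=0$, both $0$ and $|x|$ are
viscosity solutions of \eqref{HJB}. We treat unbounded coefficients only in Section \ref{SS}.
\end{remark}

Below, $C$ and $c$ denote positive constants that do not depend on $\ve$ or on the initial state.
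By \eqref{apriori}, it suffices to prove the bounds on $V^{\ve}-V^{0}$ for small $\ve$.

\section{Verification theorem}\label{VT}

Let $\cW$ be the space of functions whose components have $W^{2,2d}(B_{1}(x))$ norms bounded uniformly
in $x$. Such functions are bounded and have bounded, $\frac12$-H\"older gradients. Under (H1)-(H2),
for $\lambda>0$ the operator $\lambda(\lambda-\cL_{i})^{-1}$ is a positive contraction of $L^{\infty}$
and maps $L^{\infty}$ boundedly into $\cW$; this is the standard linear theory of \cite[Chapter 9]{GT}.

\begin{theorem}\label{verification}
Let (H1)-(H2) hold, $w\in\cW$ and $\eta\geq0$.

{\rm(i)} If $\cH[w]\geq-\eta$ a.e.\ and $w\geq g-\eta$, then $V\leq w+(1+1/r)\eta$.

{\rm(ii)} Let $\Lambda\subset\R^{d}\times\M$ be closed, and let $\tau_{\Lambda}$ be the entrance time of $(X,\alpha)$
into $\Lambda$. If $\cH[w]\leq\eta$ a.e.\ off $\Lambda$ and $w\leq g+\eta$ on $\Lambda$, then
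$\inf_{q}J(\cdot\,;\tau_{\Lambda},q)\geq w-(1+1/r)\eta$.
\end{theorem}

\begin{proof}
Since $X$ is nondegenerate, it spends no time in Lebesgue null sets, and It\^o's formula holds for
functions in $W^{2,2d}_{\rm loc}$ between the jumps of $\alpha$ \cite[Chapter 2]{Kr}. Both facts carry over
from $\mathbb{P}$ to $\mathbb{Q}$. As $w$ and $Dw$ are bounded, we obtain
\[
J(x,i;\tau,q)=w(x,i)+\EQ\bigg[\int_{0}^{\tau}e^{-rt}
\Big(\frac{|q_{t}+\theta\sigma^{\top}Dw|^{2}}{2\theta}-\cH[w]\Big)dt
+e^{-r\tau}(g-w)(X_{\tau},\alpha_{\tau})\bigg],
\]
where the integrand is evaluated at $(X_{t},\alpha_{t})$. For (i), take the bounded control
$q=-\theta\sigma^{\top}Dw$. For (ii), take $\tau=\tau_{\Lambda}$ and drop the square.
\end{proof}

The next lemma is proved by penalization, in the spirit of Bensoussan and Lions \cite{BL}.

\begin{lemma}\label{existence}
Let (H1)-(H2) hold, and let each $g_{i}$ be the maximum of finitely many $C^{2}_{b}$ functions.
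Then $V\in\cW$, and $\cH[V]$ is bounded, nonnegative, and zero a.e.\ on $\{V>g\}$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Choose $M$ such that, for all $i$ and all pieces $\varphi$ of $g_{i}$,
\begin{equation}\label{M}
\Big\|r\varphi-\cL_{i}\varphi+\frac\theta2|\sigma_{i}^{\top}D\varphi|^{2}
-\sum_{j\neq i}\lambda_{ij}(g_{j}-\varphi)-f_{i}\Big\|<M.
\end{equation}
Let $\zeta_{n}(s)=\min\{1,(1-ns)^{+}\}$ and consider the equation $\cH[v]_{i}=M\zeta_{n}(v_{i}-g_{i})$.
By \eqref{CH}, it reads
\[
-\cL_{i}W_{i}=N_{i}(x,W):=\theta W_{i}\big(rv_{i}-(Qv)_{i}-f_{i}-M\zeta_{n}(v_{i}-g_{i})\big),
\qquad v=-\theta^{-1}\log W.
\]
Put $K=(\|f\|+M)/r$. On the box $[e^{-\theta K},e^{\theta K}]^{m}$, the function $N_{i}$ is Lipschitz and
nondecreasing in $W_{j}$ for $j\neq i$. It is nonnegative at the lower corner and nonpositive at the upper corner.
For large $\lambda$, the map $W\mapsto((\lambda-\cL_{i})^{-1}(\lambda W_{i}+N_{i}(\cdot,W)))_{i}$
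therefore preserves the order and the box. Its iterates from the lower corner increase to a fixed point.
This gives solutions $v^{n}$ that are bounded in $\cW$ uniformly in $n$. They are of class $C^{2}$ by Schauder theory.

\textbf{Step 2.} Suppose that $\inf(v^{n}-g)=-\eta<0$. Choose $i$ and a piece $\varphi$ of $g_{i}$ with
$\inf(v^{n}_{i}-\varphi)=-\eta$, and let $x_{l}$ minimize $v^{n}_{i}-\varphi+l^{-1}\sqrt{1+|x|^{2}}$.
At $x_{l}$, up to errors that vanish as $l\to\infty$,
\[
v^{n}_{i}=\varphi-\eta,\quad Dv^{n}_{i}=D\varphi,\quad D^{2}v^{n}_{i}\geq D^{2}\varphi,\quad
v^{n}_{j}-v^{n}_{i}\geq g_{j}-\varphi.
\]
By \eqref{M}, $\cH[v^{n}]_{i}(x_{l})<M$ for large $l$, although $\zeta_{n}=1$ there. Hence $v^{n}\geq g$.

A subsequence converges in $C^{1}_{\rm loc}$ and weakly in $W^{2,2d}_{\rm loc}$ to some $v\in\cW$. The limit satisfies
$v\geq g$, $0\leq\cH[v]\leq M$, and $\cH[v]=0$ a.e.\ on $\{v>g\}$. Theorem \ref{verification} with $\eta=0$ gives $v=V$.
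\end{proof}

The maximum in the definition of $\ov{g}$ appears because waiting for the best regime of a group is cheap.
Given $\tau\in\mathcal{S}$, let $k=k(\alpha_{\tau})$, and choose $j\in\M_{k}$ with
$g_{j}(X_{\tau})=\ov{g}_{k}(X_{\tau})$. We take $j=\alpha_{\tau}$ if possible, and the smallest such $j$ otherwise. Set
\[
\tau^{\sharp}=\inf\{t\geq\tau:\ \alpha_{t}=j\ \text{ or }\ \alpha_{t}\notin\M_{k}\},
\]
with $\tau^{\sharp}=\infty$ on $\{\tau=\infty\}$. Let $J^{\max}$ be the reward with generator $Q^{\ve}$ and payoff
$\ov{g}_{k(i)}$ in place of $g_{i}$.

\begin{lemma}\label{waiting}
Let (H1) hold, $Q=Q^{\ve}$, and let $\ve$ be small.

{\rm(i)} We have $V^{\ve}(x,i)\geq\ov{g}_{k(i)}(x)-C\sqrt{\ve}\langle x\rangle$.

{\rm(ii)} Under (H2)-(H3), $J(x,i;\tau^{\sharp},q)\geq J^{\max}(x,i;\tau,q)-C\ve$ for all $\tau$ and $q$.
\end{lemma}

\begin{proof}
For $l\in\M_{k}$, let $t_{l}$ be the mean hitting time of $j$ from $l$ under $\tQ^{k}$. Put $t_{l}=0$ for $l\notin\M_{k}$.
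On $\M_{k}\setminus\{j\}$ we have $Q^{\ve}t\leq-1/\ve+C\leq-1/(2\ve)$, and the chain leaves $\M_{k}$ at a bounded rate.
Dynkin's formula gives, on $\{\tau<\infty\}$,
\begin{equation}\label{hit}
\EQ[\tau^{\sharp}-\tau\,|\,\mathcal{F}_{\tau}]+\mathbb{Q}(\alpha_{\tau^{\sharp}}\neq j\,|\,\mathcal{F}_{\tau})\leq C\ve.
\end{equation}

(i) Take $\tau=0$ and $T=\tau^{\sharp}\wedge1$. Then $\EQ T+\mathbb{Q}(\alpha_{T}\neq j)\leq C\ve$, and Doob's inequality gives
$\EQ\sup_{t\leq T}|X_{t}-x|\leq C\sqrt{\ve}+C\EQ\int_{0}^{T}|q_{t}|dt$. Since $f$ and $g$ are Lipschitz,
\[
J(x,i;T,q)\geq g_{j}(x)-C\sqrt{\ve}\langle x\rangle
+\EQ\int_{0}^{T}\Big(\frac{e^{-r}|q_{t}|^{2}}{2\theta}-C|q_{t}|\Big)dt.
\]
The last term is at least $-C\ve$.

(ii) Choose a piece $\varphi$ of $g_{j}$ with $\varphi(X_{\tau})=\ov{g}_{k}(X_{\tau})$, and apply It\^o's formula to
$e^{-rt}\varphi(X_{t})$ on $[\tau,\tau^{\sharp}]$. We have
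\[
\cL\varphi-r\varphi+f+q\cdot\sigma^{\top}D\varphi+\frac{|q|^{2}}{2\theta}\geq-C,\qquad
g(X_{\tau^{\sharp}},\alpha_{\tau^{\sharp}})\geq\varphi(X_{\tau^{\sharp}})-C1_{\{\alpha_{\tau^{\sharp}}\neq j\}}.
\]
The claim now follows from \eqref{hit}.
\end{proof}

\section{Stopping region}\label{SR}

This section concerns the scalar obstacle problem. We measure the oscillation of the even part of a
function $\phi$ around $x$ by
\[
\omega(\phi;x,\rho)=\inf_{z\in\R}\rho^{-d}\int_{B_{\rho}}|\phi(x+y)+\phi(x-y)-z|\,dy.
\]
This vanishes if $\phi$ is constant, and also if $\phi$ is the indicator of a half-space whose boundary contains $x$.
For a set $\Lambda$, put
\[
\mu(\Lambda;x,\rho)=\inf_{E}\rho^{-d}|(\Lambda\triangle E)\cap B_{\rho}(x)|,
\]
where $E$ is either empty or a half-space with $x\in\partial E$.

We use the following classification; see \cite{Caf} and \cite[Chapter 3]{PSU}. A nonzero, nonnegative,
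$2$-homogeneous solution of $\Delta v=1_{\{v>0\}}$ in $\R^{d}$ is either $\frac12(e\cdot y)_{+}^{2}$ with $|e|=1$, or
$\frac12y\cdot Sy$ with $S\geq0$ and $\operatorname{tr}S=1$.

\begin{lemma}\label{normalized}
Let $\beta\in(0,\frac12]$. There are $\eta_{1},C>0$, depending only on $d$ and $\beta$, with the following property.
Suppose that $0\leq v\in W^{2,2d}(B_{8})$, $0\in\partial\{v>0\}$, and $A:D^{2}v=h1_{\{v>0\}}$ a.e., where $A$ is symmetric,
$A(0)=I$, $\operatorname{Lip}A\leq\eta_{1}$ and $|h(y)-1|\leq\eta_{1}|y|^{\beta}$. Then
\[
\int_{0}^{1}\mu(\{v=0\};0,\rho)\frac{d\rho}{\rho}\leq C.
\]
\end{lemma}

\begin{proof}
We abbreviate $\mu(\{v=0\};0,\rho)$ to $\mu(\rho)$. We take $\eta_{1}\leq1/100$ and decrease it twice below.

\textbf{Step 1} (basic estimates). For $0<\rho\leq1$, the function $v_{\rho}(y)=\rho^{-2}v(\rho y)$ satisfies the same
hypotheses as $v$. Put $\xi_{\rho}=\Delta v_{\rho}-1_{\{v_{\rho}>0\}}$. Since $v_{\rho}(0)=0$, the Harnack inequality and
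the interior $W^{2,p}$ estimate \cite[Theorems 9.11, 9.20, 9.22]{GT} give
\begin{equation}\label{basic}
\|v_{\rho}\|_{W^{2,2d}(B_{1})}\leq C,\qquad\|\xi_{\rho}\|_{L^{2d}(B_{1})}\leq C\eta_{1}\rho^{\beta}.
\end{equation}
The maximum principle for $v_{\rho}-c|y-y_{0}|^{2}$ in $\{v_{\rho}>0\}\cap B_{s}(y_{0})$ gives the usual nondegeneracy
\begin{equation}\label{nondeg}
\sup_{B_{s}(y_{0})}v_{\rho}\geq cs^{2}\qquad\text{for }y_{0}\in B_{1}\cap\ov{\{v_{\rho}>0\}},\ 0<s\leq1.
\end{equation}
Let $p_{e,s}(y)=\frac12(e\cdot y+s)_{+}^{2}$, and define the flatness
\[
\fl(\rho)=\min_{|e|=1,\ s\in\R}\|v_{\rho}-p_{e,s}\|_{L^{\infty}(B_{1})}.
\]
Suppose that $\|v_{\rho}-p_{e,s}\|_{L^{\infty}(B_{1})}\leq\eta$ with $\eta$ small. Then $v_{\rho}(0)=0$ gives
$s\leq\sqrt{2\eta}$, and \eqref{nondeg} at the origin gives $s\geq-C\sqrt{\eta}$. Using \eqref{nondeg} once more, we get
\begin{equation}\label{slab}
\begin{aligned}
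v_{\rho}>0\ \text{ and }\ p_{e,s}>0\quad&\text{in }B_{1}\cap\{e\cdot y>C\sqrt{\eta}\},\\
v_{\rho}=p_{e,s}=0\quad&\text{in }B_{3/4}\cap\{e\cdot y\leq-C\sqrt{\eta}\}.
\end{aligned}
\end{equation}

\textbf{Step 2} (flat scales). We claim that there are $\vartheta\in(0,\frac14)$ with $\vartheta^{\beta}\leq\frac12$,
and $\eta_{0}>0$, such that for $0<\eta\leq\eta_{0}$,
\begin{equation}\label{improve}
\fl(\rho)\leq\eta\ \text{ and }\ \|\xi_{\rho}\|_{L^{2d}(B_{1})}\leq\eta_{0}\eta
\quad\Longrightarrow\quad\fl(\vartheta\rho)\leq\eta/2.
\end{equation}
Suppose that this fails for the value of $\vartheta$ fixed below. After rotations, there are counterexamples
$v^{n},\xi^{n},\eta^{(n)}$ and profiles $p^{n}=\frac12(y_{d}+s_{n})_{+}^{2}$ with $\eta^{(n)}\to0$ and
$\xi^{n}/\eta^{(n)}\to0$ in $L^{2d}(B_{1})$, such that $z^{n}=(v^{n}-p^{n})/\eta^{(n)}$ satisfies $|z^{n}|\leq1$ in $B_{1}$.
Let $\delta_{n}=C\sqrt{\eta^{(n)}}$. By \eqref{slab}, $z^{n}=0$ in $B_{3/4}\cap\{y_{d}\leq-\delta_{n}\}$, and
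$\Delta z^{n}=\xi^{n}/\eta^{(n)}$ in $B_{1}\cap\{y_{d}>\delta_{n}\}$. Moreover, $z^{n}>0$ forces $v^{n}>0$, and
$z^{n}<0$ forces $p^{n}>0$. Hence
\[
\pm\Delta z^{n}\geq-|\xi^{n}|/\eta^{(n)}\quad\text{on }\{\pm z^{n}>0\}.
\]
Write $y=(y',y_{d})$ and $t=y_{d}+\delta_{n}$. For $|y_{0}'|\leq\frac12$, consider
\[
\Psi=64\big(|y'-y_{0}'|^{2}+(d+1)t-d\,t^{2}\big)
\]
on the half-ball $\{t>0,\ |y'-y_{0}'|^{2}+t^{2}<1/64\}$. It is nonnegative and superharmonic, and it is at least $1$ on the
spherical boundary. The Alexandrov estimate \cite[Theorem 9.1]{GT} on $\{\pm z^{n}>\Psi\}$ gives $|z^{n}|\leq\Psi+o(1)$.
Thus $|z^{n}|\leq C(y_{d}+\delta_{n})_{+}+o(1)$ in $B_{1/2}$.

Together with interior estimates, this shows that a subsequence of $z^{n}$ converges uniformly in $B_{1/2}$. The limit $z$
is continuous, bounded by $1$, zero for $y_{d}\leq0$, and harmonic for $y_{d}>0$. By odd reflection, there are
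$l_{0}\in\R$ and $l\in\R^{d-1}$ such that
\[
|z-(y_{d})_{+}(l_{0}+l\cdot y')|\leq C_{*}|y|^{3}\quad\text{in }B_{1/4},\qquad C_{*}=C_{*}(d).
\]
Let $e_{n}$ be the unit vector in the direction $(\eta^{(n)}l,1)$, and let $\widetilde{p}^{n}=p_{e_{n},\,s_{n}+\eta^{(n)}l_{0}}$.
Then $(\widetilde{p}^{n}-p^{n})/\eta^{(n)}\to(y_{d})_{+}(l_{0}+l\cdot y')$ uniformly, so
\[
\vartheta^{-2}\|v^{n}-\widetilde{p}^{n}\|_{L^{\infty}(B_{\vartheta})}\leq(C_{*}\vartheta+o(1))\eta^{(n)}.
\]
This is a contradiction if $C_{*}\vartheta\leq\frac14$, and \eqref{improve} follows.

Let $\rho_{*}$ be the largest $\rho\in(0,1]$ with $\fl(\rho)\leq\eta_{0}$, and put $\rho_{*}=0$ if there is none.
Decrease $\eta_{1}$ so that $C\eta_{1}\leq\eta_{0}^{2}$ in \eqref{basic}. If $\rho_{*}>0$, induction on \eqref{improve} gives
$\fl(\vartheta^{n}\rho_{*})\leq2^{-n}\eta_{0}$. By \eqref{slab}, $\mu(\rho)\leq C2^{-n/2}$ for
$\vartheta^{n+1}\rho_{*}\leq2\rho\leq\vartheta^{n}\rho_{*}$. Therefore
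\begin{equation}\label{small}
\int_{0}^{\rho_{*}}\mu(\rho)\frac{d\rho}{\rho}\leq C.
\end{equation}

\textbf{Step 3} (most scales are almost homogeneous). Let
$\dot{v}_{\rho}=\rho\partial_{\rho}v_{\rho}=y\cdot Dv_{\rho}-2v_{\rho}$, which vanishes on $\{v_{\rho}=0\}$. The Weiss energy
\[
\mathsf{E}(\rho)=\int_{B_{1}}(|Dv_{\rho}|^{2}+2v_{\rho})-2\int_{\partial B_{1}}v_{\rho}^{2}
\]
is bounded by \eqref{basic}. Integration by parts gives
$\rho\mathsf{E}'(\rho)=2\int_{\partial B_{1}}\dot{v}_{\rho}^{2}-2\int_{B_{1}}\dot{v}_{\rho}\xi_{\rho}$, and the last
term is $O(\rho^{\beta})$. Since $\int_{B_{1}}\dot{v}_{\rho}^{2}=\int_{0}^{1}s^{d+3}\int_{\partial B_{1}}\dot{v}_{s\rho}^{2}\,ds$,
we obtain
\begin{equation}\label{weiss}
\int_{0}^{1}\|\dot{v}_{\rho}\|_{L^{2}(B_{1})}^{2}\frac{d\rho}{\rho}\leq C.
\end{equation}
Let $\eta_{2}\in(0,\eta_{0}]$ be a constant, fixed in Step 4. There is $\eta_{3}>0$ such that, whenever
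$\|\dot{v}_{\rho}\|_{L^{2}(B_{1})}\leq\eta_{3}$ and $\|\xi_{\rho}\|_{L^{2d}(B_{1})}\leq\eta_{3}$, the function $v_{\rho}$ is within
$\eta_{2}$ of a nonzero homogeneous solution in $L^{\infty}(B_{1})$. To see this, take a sequence along which both norms tend
to zero. By \eqref{basic} it has a limit point in $C^{1}(\ov{B}_{1})$ that belongs to $W^{2,2d}(B_{1})$. The limit is $2$-homogeneous,
and it is nonzero by \eqref{nondeg}. Its Laplacian equals $1$ where it is positive and vanishes a.e.\ on its zero set.

Decrease $\eta_{1}$ so that $C\eta_{1}\leq\eta_{3}$ in \eqref{basic}, and let
$\mathcal{N}=\{\rho:\|\dot{v}_{\rho}\|_{L^{2}(B_{1})}>\eta_{3}\}$. By \eqref{weiss}, $\int_{\mathcal{N}}d\rho/\rho\leq C$.
For $\rho\in(\rho_{*},1]\setminus\mathcal{N}$, the nearby homogeneous solution cannot be a half-space solution. Hence
\begin{equation}\label{poly}
\|v_{\rho}-\tfrac12y\cdot Sy\|_{L^{\infty}(B_{1})}\leq\eta_{2}\quad\text{for some }S=S(\rho)\geq0\text{ with }\operatorname{tr}S=1.
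\end{equation}

\textbf{Step 4} (the remaining scales). Define
\[
P(y)=yy^{\top}-\frac{|y|^{2}}{d}I,\quad\Pi(\rho)=\int_{\partial B_{1}}v_{\rho}P,\quad
\Lambda_{\rho}=\{v_{\rho}=0\}\cap B_{1},\quad\mathsf{m}(\rho)=|\Lambda_{\rho}|.
\]
The entries of $P$ are harmonic, $2$-homogeneous, and have zero integral over $B_{1}$. Green's identity gives
\[
\rho\Pi'(\rho)=\int_{\partial B_{1}}\dot{v}_{\rho}P=\int_{B_{1}}P\Delta v_{\rho}=-\int_{\Lambda_{\rho}}P+O(\rho^{\beta}).
\]
If \eqref{poly} holds, then $\Pi(\rho)=c_{d}(S-I/d)+O(\eta_{2})$ with $c_{d}=|\partial B_{1}|/(d(d+2))$, and
$y\cdot Sy\leq2\eta_{2}$ on $\Lambda_{\rho}$. With $c_{1}=c_{d}/d$ and $C_{1}=C_{1}(d)$, it follows that
\[
-\Pi(\rho):P(y)=c_{d}\Big(\frac{|y|^{2}}{d}-y\cdot Sy\Big)+O(\eta_{2})\geq c_{1}|y|^{2}-C_{1}\eta_{2}
\quad\text{on }\Lambda_{\rho}.
\]
Also $|\Lambda_{\rho}\setminus B_{1/2}|=\mathsf{m}(\rho)-2^{-d}\mathsf{m}(\rho/2)$. Consequently, for $\rho\in(\rho_{*},1]$,
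\[
\frac{\rho}{2}\frac{d}{d\rho}(\Pi:\Pi)\geq\frac{c_{1}}{4}\big(\mathsf{m}(\rho)-2^{-d}\mathsf{m}(\rho/2)\big)
-C_{1}\eta_{2}\mathsf{m}(\rho)-C\rho^{\beta}-C1_{\mathcal{N}}(\rho).
\]
Fix $\eta_{2}\leq c_{1}/(16C_{1})$ and integrate against $d\rho/\rho$ over $(s,1)$, where $s>\rho_{*}$. The matrix $\Pi$ is bounded, and
$\int_{s}^{1}\mathsf{m}(\rho/2)\,d\rho/\rho\leq\int_{s}^{1}\mathsf{m}(\rho)\,d\rho/\rho+C$. Hence
\[
\frac{c_{1}}{16}\int_{s}^{1}\mathsf{m}(\rho)\frac{d\rho}{\rho}\leq C.
\]
Since $\mu\leq\mathsf{m}$, letting $s\downarrow\rho_{*}$ and adding \eqref{small} completes the proof.
\end{proof}

\begin{theorem}\label{dini}
Let $0<R\leq1$ and $\beta\in(0,\frac12]$. Let $A$ be symmetric, uniformly elliptic and Lipschitz on $B_{R}$, and let
$h\in C^{\beta}(B_{R})$. If $0\leq w\in W^{2,2d}(B_{R})$ solves $A:D^{2}w=h1_{\{w>0\}}$ a.e., then
\[
\int_{0}^{R}\omega(h1_{\{w=0\}};0,\rho)\frac{d\rho}{\rho}\leq C.
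\]
The constant depends only on $d,\beta,R$, $\|h\|_{C^{\beta}}$, and the ellipticity and Lipschitz constants of $A$.
\end{theorem}

\begin{proof}
Let $\Lambda=\{w=0\}$ and $\omega(\rho)=\omega(h1_{\Lambda};0,\rho)\leq C$. If $B_{\rho}$ does not meet $\partial\{w>0\}$, then
$\omega(\rho)\leq C\rho^{\beta}$. We may therefore assume that a point $x_{0}\in\partial\{w>0\}$ nearest to the origin satisfies
$\delta=|x_{0}|<R/4$. For $\delta<\rho<R/4$ we have $B_{\rho}\subset B_{2\rho}(x_{0})$. If $E$ is a half-space with
$x_{0}\in\partial E$, then $1_{E}(y)+1_{E}(-y)=1$ outside a slab of width at most $2\delta$. With $h_{0}=h(x_{0})$, this gives
\[
\omega(\rho)\leq C\rho^{\beta}+C\frac{\delta}{\rho}+C|h_{0}|\,\mu(\Lambda;x_{0},2\rho),\qquad\delta<\rho<R/4.
\]
It remains to prove that
\begin{equation}\label{weighted}
|h_{0}|\int_{0}^{R/2}\mu(\Lambda;x_{0},\rho)\frac{d\rho}{\rho}\leq C.
\end{equation}
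This is trivial if $h_{0}=0$. If $h_{0}<0$, the strong maximum principle gives $w=0$ near $x_{0}$, which is impossible.
For $h_{0}>0$, put
\[
\rho_{0}=c_{2}h_{0}^{1/\beta},\qquad v(y)=\frac{w(x_{0}+\rho_{0}A(x_{0})^{1/2}y)}{h_{0}\rho_{0}^{2}}.
\]
If $c_{2}$ is small in terms of the data, then $v$ satisfies the hypotheses of Lemma \ref{normalized}. The linear change of
variables preserves half-spaces and distorts balls by a bounded factor. So the scales $\rho<c\rho_{0}$ contribute at most
$Ch_{0}$ to \eqref{weighted}. The other scales contribute at most $Ch_{0}(1+|\log h_{0}|)\leq C$.
\end{proof}

\section{Corrector estimate}\label{CE}

Assume (H1)-(H2) throughout this section. A vector $F\in\R^{m}$ is called \emph{centered} if
$\sum_{i\in\M_{k}}\nu_{i}F_{i}=0$ for every $k$. By irreducibility, there is a block-diagonal matrix $\tQ^{\#}$ such that
$\tQ\tQ^{\#}F=F$ for all centered $F$. Given $F\in L^{\infty}(\R^{d};\R^{m})$ and $\lambda\geq1$, the \emph{corrector}
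$Z\in\cW$ is the solution of
\begin{equation}\label{corrector}
\lambda Z_{i}-\cL_{i}Z_{i}-\frac1\ve(\tQ Z)_{i}=F_{i},\qquad i\in\M.
\end{equation}
It is the fixed point of the contraction
$Z_{i}\mapsto(\lambda-\widetilde{\lambda}_{ii}/\ve-\cL_{i})^{-1}(F_{i}+\ve^{-1}\sum_{j\neq i}\widetilde{\lambda}_{ij}Z_{j})$.

We estimate $Z$ by freezing the coefficients. Let $a_{-}I\leq a_{i}\leq a_{+}I$, and write $\Sigma\asymp t$ if
$a_{-}tI\leq\Sigma\leq a_{+}tI$. Let $\gamma_{\Sigma}$ be the centered Gaussian density with covariance $\Sigma$, and let
$\Gamma_{t}=\gamma_{2a_{+}tI}$. Then
\begin{equation}\label{gauss}
|y|^{l}|D^{n}\gamma_{\Sigma}(y)|\leq Ct^{(l-n)/2}\Gamma_{t}(y)\qquad\text{for }\Sigma\asymp t,\ 0\leq l\leq1,\ 0\leq n\leq4.
\end{equation}
Fix $x\in\R^{d}$. Let $\widetilde{\alpha}$ be a chain with generator $\tQ/\ve$, and put
$\Sigma_{t}=\int_{0}^{t}a(x,\widetilde{\alpha}_{s})ds\asymp t$. The semigroup and the resolvent of the frozen operator
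$\frac12a_{i}(x):D^{2}+\tQ/\ve$ are
\[
(P^{x}_{t}F)_{i}=\mathbb{E}_{i}\big[\gamma_{\Sigma_{t}}*F_{\widetilde{\alpha}_{t}}\big],\qquad
R^{x}=\int_{0}^{\infty}e^{-\lambda t}P^{x}_{t}\,dt.
\]

\begin{lemma}\label{freeze}
There is $\lambda\geq1$, independent of $\ve$ and $F$, such that $\|Z\|\leq2\sup_{x,i}|(R^{x}F)_{i}(x)|$.
\end{lemma}

\begin{proof}
It\^o's formula for the frozen process gives $Z=R^{x}(F+G)$, where
\[
G_{j}=\tfrac12(a_{j}-a_{j}(x)):D^{2}Z_{j}+b_{j}\cdot DZ_{j}.
\]
Since $a_{j}\in W^{2,\infty}$ and $b_{j}\in W^{1,\infty}$, we may integrate by parts to remove all derivatives from $Z_{j}$.
For $\Sigma\asymp t$, this and \eqref{gauss} give
\[
|\gamma_{\Sigma}*G_{j}(x)|\leq C\|Z\|\int\big(|y||D^{2}\gamma_{\Sigma}|+|D\gamma_{\Sigma}|+\gamma_{\Sigma}\big)dy
\leq C(1+t^{-1/2})\|Z\|.
\]
Thus $|(R^{x}G)_{i}(x)|\leq C\lambda^{-1/2}\|Z\|$. Choose $\lambda$ so that $C\lambda^{-1/2}\leq\frac12$.
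\end{proof}

This value of $\lambda$ is fixed from now on.

\begin{theorem}\label{linear}
{\rm(i)} Let $U_{1},\ldots,U_{L}\in\cW$. Suppose that each $\psi_{k}=\frac12\ov{a}_{k}:D^{2}U_{k}$ is bounded and that
\begin{equation}\label{evendini}
\sup_{x\in\R^{d}}\int_{0}^{1}\omega(\psi_{k};x,\rho)\frac{d\rho}{\rho}<\infty.
\end{equation}
Let $F_{i}=\frac12(a_{i}-\ov{a}_{k(i)}):D^{2}U_{k(i)}+F^{0}_{i}$, where $F^{0}$ is centered, bounded and $\beta$-H\"older.
Then $F$ is bounded and $\|Z\|\leq C\ve$.

{\rm(ii)} If $d=1$, then $\|Z\|\leq C\ve\|F\|$ for every bounded centered $F$, with $C$ independent of $F$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We begin with (i). Fix $x$ and $k$, and drop the index $k$. Put $\psi^{e}(y)=\psi(x+y)+\psi(x-y)$ and
\[
\Omega(t)=t^{1/4}+\iint\Gamma_{t}(y)\Gamma_{t}(y')|\psi^{e}(y)-\psi^{e}(y')|\,dy\,dy'.
\]
Splitting the double integral dyadically according to $\max\{|y|,|y'|\}/\sqrt{t}$, we bound it by
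$C\sum_{n\geq0}2^{-n}\omega(\psi;x,2^{n}\sqrt{t})$. By \eqref{evendini} and the boundedness of $\psi$,
\begin{equation}\label{Omega}
\int_{0}^{2}\Omega(t)\frac{dt}{t}\leq C+C\sum_{n\geq0}2^{-n}(n+1)\leq C,
\end{equation}
uniformly in $x$.

Let $n\in\{2,4\}$ and $\Sigma\asymp t\leq2$. The kernel $D^{n}\gamma_{\Sigma}$ is \emph{even} and has zero integral, so
\[
D^{n}\gamma_{\Sigma}*\psi(x)=\frac12\iint D^{n}\gamma_{\Sigma}(y)\Gamma_{t}(y')\big(\psi^{e}(y)-\psi^{e}(y')\big)dy\,dy'.
\]
Moreover, $|\psi-\frac12\ov{a}(x):D^{2}U|(x+y)\leq C|y||D^{2}U(x+y)|$, and H\"older's inequality gives
$\Gamma_{t}*|D^{2}U|\leq Ct^{-1/4}$. By \eqref{gauss},
\[
\big|D^{n}\gamma_{\Sigma}*(\tfrac12\ov{a}(x):D^{2}U)(x)\big|\leq Ct^{-n/2}\Omega(t).
\]
Now integrate the identity
$\partial_{s}(\gamma_{\Sigma+s\ov{a}(x)}*U)=\gamma_{\Sigma+s\ov{a}(x)}*(\frac12\ov{a}(x):D^{2}U)$ over $s\in[0,1]$.
Since $\Sigma+s\ov{a}(x)\asymp t+s$, we obtain
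\begin{equation}\label{derivs}
|D^{n}\gamma_{\Sigma}*U(x)|\leq C+C\int_{t}^{2}s^{-n/2}\Omega(s)\,ds,\qquad\Sigma\asymp t\leq1,\quad n\in\{2,4\}.
\end{equation}
Taking $n=2$ and letting $t\to0$ shows that $D^{2}U$ is bounded. Hence $F$ is bounded.

\textbf{Step 2.} The function $F$ is centered, so $F=\tQ\chi$ with $\chi=\tQ^{\#}F$. We have
$\chi_{j}=N_{j}:D^{2}U_{k(j)}+\chi^{0}_{j}$, where $N_{j}$ and $\chi^{0}_{j}$ are bounded and $\beta$-H\"older.
Apply Dynkin's formula for the process $(\Sigma_{t},\widetilde{\alpha}_{t})$ to the function
$(\Sigma,j)\mapsto\gamma_{\Sigma}*\chi_{j}(x)$. For $t>0$ it gives
\[
P^{x}_{t}F(x)=\ve\Big(\frac{d}{dt}P^{x}_{t}\chi(x)-K(t)\Big),\qquad
K_{i}(t)=\frac12\mathbb{E}_{i}\big[a_{\widetilde{\alpha}_{t}}(x):(D^{2}\gamma_{\Sigma_{t}}*\chi_{\widetilde{\alpha}_{t}})(x)\big].
\]
Integrating by parts in $t$, we find
\begin{equation}\label{RF}
|(R^{x}F)_{i}(x)|\leq\ve\Big(2\|\chi\|+\int_{0}^{\infty}e^{-\lambda t}|K_{i}(t)|\,dt\Big).
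\end{equation}
For $t\geq1$ we have $|K_{i}(t)|\leq C$. For $t\leq1$, use
\[
\chi_{j}(x+y)=N_{j}(x):D^{2}U_{k(j)}(x+y)+\chi^{0}_{j}(x)+O(|y|^{\beta}).
\]
Together with \eqref{gauss} and \eqref{derivs} for $n=4$, this gives
\[
|K_{i}(t)|\leq Ct^{-1+\beta/2}+C\int_{t}^{2}s^{-2}\Omega(s)\,ds.
\]
By Fubini's theorem and \eqref{Omega}, $\int_{0}^{1}|K_{i}(t)|dt\leq C$. Part (i) follows from \eqref{RF} and Lemma \ref{freeze}.

\textbf{Step 3.} For (ii), fix $x$ and let $A=\operatorname{diag}(a_{i}(x))$. Each block of $A^{-1}\tQ$ is an irreducible
generator with stationary weights proportional to $\nu_{i}a_{i}(x)$, and $A^{-1}F$ has mean zero for these weights.
The matrices $A$ range over a compact set of positive diagonal matrices, so Doeblin's condition holds uniformly in $x$.
Hence $\|e^{tA^{-1}\tQ/\ve}A^{-1}F\|\leq Ce^{-ct/\ve}\|F\|$, and
\[
Y=\int_{0}^{\infty}e^{-\lambda t}\,\gamma_{t}*\big(e^{tA^{-1}\tQ/\ve}A^{-1}F\big)dt
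\]
satisfies $\|Y\|\leq C\ve\|F\|$. It solves $\lambda AY-\frac12AY''-\tQ Y/\ve=F$, so that $Y=R^{x}(F+\lambda(I-A)Y)$.
Since $\lambda R^{x}$ is a contraction, $\|R^{x}F\|\leq C\|Y\|$. Lemma \ref{freeze} completes the proof.
\end{proof}

\section{Two-time-scale case}\label{TTS}

Let $u_{i}=V^{0}(\cdot,k(i))$. The limit problem suggests the stopping time
\[
\ov{\tau}=\inf\{t\geq0:\ V^{0}(X_{t},k(\alpha_{t}))=\ov{g}(X_{t},k(\alpha_{t}))\}
\]
for the original process.

\subsection{Nondegenerate case}

Suppose that (H1)-(H2) hold and that each $\ov{g}_{k}$ is the maximum of finitely many $C^{2}_{b}$ functions.
By Lemma \ref{existence} for the limit problem, $u\in\cW$, and $\phi_{k}=\ov{\cH}[V^{0}]_{k}$ is bounded, nonnegative,
and zero a.e.\ on $\{V^{0}_{k}>\ov{g}_{k}\}$. Put $U_{k}=e^{-\theta V^{0}_{k}}$. For bounded weights $\kappa_{i}(x)\geq0$, define
\begin{equation}\label{source}
F_{i}=\theta U_{k}\big(\cH^{\ve}[u]_{i}-\kappa_{i}\phi_{k}\big),\qquad k=k(i).
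\end{equation}
Since $\tQ u=0$, the function $F$ does not depend on $\ve$.

\begin{lemma}\label{barrier}
In this setting, suppose that $F$ is bounded and that the solution of \eqref{corrector} satisfies $\|Z\|\leq K\ve$.
Then, for $\ve\leq\ve_{0}$,
\[
V^{\ve}\leq u+C\ve,\qquad\inf_{q\in\mathcal{U}}J^{\max}(\cdot\,;\ov{\tau},q)\geq u-C\ve.
\]
The constants $C$ and $\ve_{0}$ depend on $g$ only through $K$ and $\|g\|$.
\end{lemma}

\begin{proof}
Let $W_{i}=U_{k(i)}+Z_{i}$ and $w=-\theta^{-1}\log W$. By \eqref{apriori}, for small $\ve$ the function $W$ is bounded
above and away from zero, $w\in\cW$, and $\|w-u\|\leq C\ve$. For $i$ and $j$ in the same group,
$W_{j}-W_{i}=Z_{j}-Z_{i}$. Hence
\[
-\theta W_{i}(\tQ w)_{i}=W_{i}\sum_{j}\widetilde{\lambda}_{ij}\log\frac{W_{j}}{W_{i}}=(\tQ Z)_{i}+O(\ve^{2}).
\]
Applying \eqref{CH} to $w$ and to $u$, and then using \eqref{corrector} and \eqref{source}, we obtain
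\[
\theta W_{i}\cH^{\ve}[w]_{i}=\theta U_{k}\cH^{\ve}[u]_{i}+\cL_{i}Z_{i}+\frac1\ve(\tQ Z)_{i}+O(\ve)
=\theta U_{k}\kappa_{i}\phi_{k}+O(\ve).
\]
Thus $\cH^{\ve}[w]\geq-C\ve$ and $w\geq g-C\ve$, and Theorem \ref{verification}(i) gives the first inequality.
Let $\Lambda=\{(x,i):u_{i}(x)=\ov{g}_{k(i)}(x)\}$. Off $\Lambda$ we have $\cH^{\ve}[w]\leq C\ve$, and on $\Lambda$ we have
$w_{i}\leq\ov{g}_{k(i)}+C\ve$. Theorem \ref{verification}(ii), for the payoff $\ov{g}_{k(i)}$, gives the second inequality.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\geq1$, and let (H1)-(H3) hold. Then there is $C$ such that
\[
\sup_{x\in\R^{d},\,i\in\M}|V^{\ve}(x,i)-V^{0}(x,k(i))|\leq C\ve,\qquad0<\ve\leq1.
\]
Moreover, for all small $\ve$ and all $(x,i)$,
\[
\inf_{q\in\mathcal{U}}J(x,i;\ov{\tau}^{\sharp},q)\geq V^{\ve}(x,i)-C\ve.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} Fix $k$ and write $v=V^{0}_{k}$. Since $v\in C^{1}$ dominates every $\varphi\in\mathcal{G}_{k}$, we have
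$Dv=D\varphi$ wherever $v=\varphi$. Suppose that two pieces $\varphi$ and $\widetilde{\varphi}$ touch $v$ at points of the same
ball of radius $R\leq1$. As $Dv$ is bounded and $\frac12$-H\"older, at either point we have
\[
|\varphi-\widetilde{\varphi}|+|D\varphi-D\widetilde{\varphi}|\leq CR^{1/2}.
\]
Fix $R$ so small that this contradicts (H3) for distinct pieces. Then for each $x$ there is $\varphi\in\mathcal{G}_{k}$ such that
the sets $\{v=\ov{g}_{k}\}$ and $\{v=\varphi\}$ coincide in $B_{R}(x)$.

Put $w=v-\varphi\geq0$ and
\[
h=rv-\tfrac12\ov{a}_{k}:D^{2}\varphi-\ov{b}_{k}\cdot Dv+\tfrac{\theta}{2}\ov{a}_{k}Dv\cdot Dv-(\ov{Q}V^{0})_{k}-\ov{f}_{k}.
\]
The $C^{\beta}$ norm of $h$ is bounded independently of $x$, and $\phi_{k}=h-\frac12\ov{a}_{k}:D^{2}w$. In $B_{R}(x)$ we have
$\phi_{k}=0$ a.e.\ on $\{w>0\}$, and $D^{2}w=0$ a.e.\ on $\{w=0\}$. Therefore
\[
\tfrac12\ov{a}_{k}:D^{2}w=h1_{\{w>0\}},\qquad\phi_{k}=h1_{\{w=0\}}\qquad\text{a.e.\ in }B_{R}(x).
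\]
Theorem \ref{dini} shows that $\sup_{x}\int_{0}^{1}\omega(\phi_{k};x,\rho)\,d\rho/\rho<\infty$.

\textbf{Step 2.} By \eqref{CH},
\begin{equation}\label{Ueq}
\psi_{k}=\tfrac12\ov{a}_{k}:D^{2}U_{k}=\theta U_{k}\phi_{k}-\ov{b}_{k}\cdot DU_{k}
-\theta U_{k}\big(rV^{0}_{k}-(\ov{Q}V^{0})_{k}-\ov{f}_{k}\big).
\end{equation}
So $\psi_{k}$ is bounded and $\omega(\psi_{k};x,\rho)\leq C\omega(\phi_{k};x,\rho)+C\rho^{1/2}$, which gives \eqref{evendini}.
Take $\kappa_{i}=1$ in \eqref{source}. Then
\[
F_{i}=\tfrac12(a_{i}-\ov{a}_{k}):D^{2}U_{k}+(b_{i}-\ov{b}_{k})\cdot DU_{k}
-\theta U_{k}\big((\hQ u)_{i}-(\ov{Q}V^{0})_{k}+f_{i}-\ov{f}_{k}\big).
\]
The last two terms are centered, bounded and $\frac12$-H\"older. Theorem \ref{linear}(i) gives $\|Z\|\leq C\ve$.
By Lemmas \ref{barrier} and \ref{waiting}(ii),
\[
u-C\ve\leq\inf_{q\in\mathcal{U}}J(\cdot\,;\ov{\tau}^{\sharp},q)\leq V^{\ve}\leq u+C\ve
\]
for small $\ve$. This proves both assertions.
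\end{proof}

In dimension one, a suitable choice of the weights removes the second derivatives from $F$. This is the analytic form
of a time change, and it allows arbitrary kinks in the payoff.

\begin{theorem}\label{oned}
Let $d=1$, let (H1)-(H2) hold, and suppose that $g_{i}=\ov{g}_{k(i)}$ for all $i$. Then
\[
\sup_{x\in\R,\,i\in\M}|V^{\ve}(x,i)-V^{0}(x,k(i))|\leq C\ve,\qquad0<\ve\leq1,
\]
where $C$ depends on $g$ only through $\|g\|$.
\end{theorem}

\begin{proof}
The value functions are $1$-Lipschitz with respect to $g$ in the supremum norm. By mollification we may therefore
assume that $g\in C^{2}_{b}$, provided that our constants depend on $g$ only through $\|g\|$.

By \eqref{Ueq}, \eqref{apriori} and $\phi_{k}\geq0$, we have $\frac12\ov{a}_{k}U_{k}''+\ov{b}_{k}U_{k}'\geq-C$. Fix $x_{0}$ and use the
integrating factor $\exp\int_{x_{0}}^{x}2\ov{b}_{k}/\ov{a}_{k}$. If $U_{k}'(x_{0})\geq0$, we get $U_{k}'\geq cU_{k}'(x_{0})-C$ on
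$[x_{0},x_{0}+1]$. If $U_{k}'(x_{0})\leq0$, we get $U_{k}'\leq cU_{k}'(x_{0})+C$ on $[x_{0}-1,x_{0}]$. Since $U_{k}$ is bounded,
$\|U_{k}'\|\leq C$.

Take $\kappa_{i}=a_{i}/\ov{a}_{k(i)}$ in \eqref{source}. Then
\[
F_{i}=(b_{i}-\kappa_{i}\ov{b}_{k})U_{k}'
+\theta U_{k}\big[(ru-\hQ u-f)_{i}-\kappa_{i}(rV^{0}-\ov{Q}V^{0}-\ov{f})_{k}\big].
\]
Thus $\|F\|\leq C$, and $F$ is centered because $\sum_{i\in\M_{k}}\nu_{i}\kappa_{i}=1$. Now apply Theorem \ref{linear}(ii) and
Lemma \ref{barrier}, noting that $J^{\max}=J$.
\end{proof}

\subsection{Degenerate case}

We turn to the setting of \cite{LWXZ}, in which $\sigma$ may vanish and $f,g$ may be unbounded. Here, and only here, we
use a result of that paper \cite[Theorem 3.5]{LWXZ}: if $d=1$, the data are Lipschitz, and $V$ is Lipschitz in $x$, then $V$ is a
viscosity solution of \eqref{HJB}.

\begin{theorem}\label{degenerate}
Let $d=1$, and let (H1) hold. Suppose that $V^{0}$ and each $V^{\ve}$ are Lipschitz in $x$, with no uniformity in $\ve$ required.
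Then
\[
|V^{\ve}(x,i)-V^{0}(x,k(i))|\leq C\sqrt{\ve}\,(1+x^{2}),\qquad x\in\R,\ i\in\M,\ 0<\ve\leq1.
\]
\end{theorem}

\begin{proof}
Put $\delta=\sqrt{\ve}$ and $v=V^{\ve}$. A superscript $\delta$ denotes mollification in space at scale $\delta$.

\textbf{Step 1} (weights and corrector). For $i\in\M_{k}$, define
\[
s_{i}=\big((\sigma_{i}^{\delta})^{2}+\delta^{2}\big)^{1/2},\qquad
\ov{s}=\Big(\sum_{j\in\M_{k}}\nu_{j}s_{j}^{2}\Big)^{1/2},\qquad\kappa_{i}=s_{i}^{2}/\ov{s}^{2}.
\]
Then $\delta\leq\ov{s}\leq C$, $0<\kappa_{i}\leq C$, and $\sum_{i\in\M_{k}}\nu_{i}\kappa_{i}=1$. We have $|(s_{i}^{2})'|\leq C\ov{s}$ and
$|(s_{i}^{2})''|\leq C\ov{s}/\delta$, while $s_{i}-|\sigma_{i}|$ and $\ov{s}-\ov{\sigma}_{k}$ are $O(\delta)$. Consequently,
\begin{equation}\label{weights}
\ov{s}|\kappa_{i}'|+\ov{s}\delta|\kappa_{i}''|\leq C,\qquad
\big|\sqrt{\kappa_{i}}\,\ov{\sigma}_{k}-|\sigma_{i}|\big|\leq C\delta,\qquad\sqrt{\kappa_{i}}\,\ov{\sigma}_{k}\leq C\ov{s}.
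\end{equation}
Let $\ell_{i}(y,p)=(ru-\hQ u-f)_{i}(y)-b_{i}(y)p$ and $\ov{\ell}_{k}=\sum_{i\in\M_{k}}\nu_{i}\ell_{i}$. The vector with entries
$\ell_{i}^{\delta}-\kappa_{i}\ov{\ell}^{\delta}_{k(i)}$ is centered; let $\chi(y,p)$ be its image under $\tQ^{\#}$. Then $\chi$ is smooth,
affine in $p$, and satisfies
\begin{gather}
(\tQ\chi)_{i}=\ell_{i}-\kappa_{i}\ov{\ell}_{k}+O(\delta\langle p\rangle),\label{cell}\\
|\chi_{i}|+\ov{s}|\partial_{y}\chi_{i}|+\ov{s}\delta|\partial_{y}^{2}\chi_{i}|\leq C(\langle y\rangle+|p|),\qquad
|\partial_{p}\chi_{i}|+\ov{s}|\partial_{y}\partial_{p}\chi_{i}|\leq C.\label{chi}
\end{gather}

\textbf{Step 2} (doubling the variables). Fix a sign $\pm$. Put $p=\pm(x-y)/\delta$ and
\[
\psi_{i}(x,y)=\ve\chi_{i}(y,p)\pm\Big(\frac{(x-y)^{2}}{2\delta}+\delta y^{2}\Big),\qquad
\Phi_{i}(x,y)=\pm\big(v_{i}(x)-u_{i}(y)-\psi_{i}(x,y)\big).
\]
By \eqref{apriori} and \eqref{chi}, $\Phi_{i}\leq C\langle y\rangle-\delta y^{2}-(x-y)^{2}/(4\delta)$ and $\Phi_{i}(0,0)\geq-C$.
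So $\Phi$ attains its maximum at some $(x,y,i)$, and $\delta\langle y\rangle\leq C$ there. We work at this point and write
$\psi=\psi_{i}$ and $k=k(i)$. By \eqref{chi},
\[
|\psi_{x}-p|+|\psi_{y}+p|\leq C\delta(\langle y\rangle+|p|).
\]
Since $u$ is Lipschitz, maximality in $y$ gives $|\psi_{y}|\leq C$. For small $\delta$ it follows that
\begin{equation}\label{first}
|p|\leq C,\qquad|x-y|\leq C\delta,\qquad|\psi_{x}-p|+|\psi_{y}+p|\leq C\delta\langle y\rangle.
\end{equation}
Let $z_{1}=|\sigma_{i}(x)|$ and $z_{2}=\sqrt{\kappa_{i}(y)}\,\ov{\sigma}_{k}(y)$. By \eqref{weights}, $|z_{1}-z_{2}|\leq C\delta$ and
$z_{2}\leq C\ov{s}(y)$. The second derivative of $\psi$ in the direction $(z_{1},z_{2})$ is therefore
\[
\pm\frac{(z_{1}-z_{2})^{2}}{\delta}\pm2\delta z_{2}^{2}+\ve z_{2}^{2}\partial_{y}^{2}\chi_{i}
\pm2\delta z_{2}(z_{1}-z_{2})\partial_{y}\partial_{p}\chi_{i}=O(\delta\langle y\rangle).
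\]
The theorem on sums \cite[Theorem 3.2]{CIL} provides $(\psi_{x},\Xi_{1})\in\ov{J}^{2,\pm}v_{i}(x)$ and
$(-\psi_{y},\Xi_{2})\in\ov{J}^{2,\mp}u_{i}(y)$ such that
\begin{equation}\label{second}
\pm(z_{1}^{2}\Xi_{1}-z_{2}^{2}\Xi_{2})\leq C\delta\langle y\rangle.
\end{equation}
Finally, maximality in $i$ gives $\pm\big(Q^{\ve}[v(x)-u(y)-\ve\chi(y,p)]\big)_{i}\leq0$. Hence
\begin{equation}\label{jump}
\pm\big((Q^{\ve}v)_{i}(x)-(\hQ u)_{i}(y)-(\tQ\chi)_{i}(y,p)\big)\leq C\ve\langle y\rangle.
\end{equation}

\textbf{Step 3} (comparison). We claim that
\begin{equation}\label{claim}
\pm(v_{i}(x)-u_{i}(y))\leq C\delta\langle y\rangle.
\end{equation}

\emph{Case 1.} The sign is $+$ and $v_{i}(x)=g_{i}(x)$. Then \eqref{claim} follows from $u_{i}\geq g_{i}$ and \eqref{first}.

\emph{Case 2.} The sign is $-$ and $u_{i}(y)=\ov{g}_{k}(y)$. Then \eqref{claim} follows from Lemma \ref{waiting}(i) and \eqref{first}.

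\emph{Case 3.} Otherwise both viscosity inequalities concern the differential operators. After multiplying the one for $V^{0}$
by $\kappa_{i}(y)$, they read
\begin{align*}
\pm\Big(rv_{i}(x)-b_{i}(x)\psi_{x}-(Q^{\ve}v)_{i}(x)-f_{i}(x)-\tfrac12z_{1}^{2}\Xi_{1}+\tfrac\theta2z_{1}^{2}\psi_{x}^{2}\Big)&\leq0,\\
\pm\Big(\kappa_{i}(y)\ov{\ell}_{k}(y,-\psi_{y})-\tfrac12z_{2}^{2}\Xi_{2}+\tfrac\theta2z_{2}^{2}\psi_{y}^{2}\Big)&\geq0.
\end{align*}
Subtracting and using \eqref{first}-\eqref{jump}, we get
\[
\pm\Big(r(v_{i}(x)-u_{i}(y))+\big(\ell_{i}-\kappa_{i}\ov{\ell}_{k}-(\tQ\chi)_{i}\big)(y,p)\Big)\leq C\delta\langle y\rangle.
\]
By \eqref{cell}, this is \eqref{claim}.

It follows that $\max\Phi\leq C\delta\langle y\rangle-\delta y^{2}\leq C\delta$. Evaluating $\Phi$ on the diagonal, for both signs,
proves the theorem.
\end{proof}

\begin{remark}\label{sharp}
The rates are sharp. In the following examples there is one group of two states,
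$\widetilde{\lambda}_{12}=\widetilde{\lambda}_{21}=1$, and $\hQ=0$.

(i) Let $b=0$, $\sigma=I$, $f=(2,0)$, $g=0$ and $r=1$. By Theorem \ref{verification}, $V^{0}=1$ and
$V^{\ve}=1\pm\ve/(2+\ve)$ in the two regimes. So the order in Theorems \ref{main} and \ref{oned} is optimal.

(ii) Let $d=1$, $\sigma=f=0$, $b=(1,-1)$ and $g(x)=|\sin x|$. Then (H1) and (H3) hold, all value functions are $1$-Lipschitz,
and $V^{0}(0)=0$. For $X_{0}=0$, the martingale $X_{t}+\ve b(\alpha_{t})/2$ has predictable quadratic variation $\ve t$.
So the exit time of $X$ from $(-\sqrt{\ve},\sqrt{\ve})$ has mean at most $3$, and Jensen's inequality gives
$V^{\ve}(0,i)\geq e^{-3r}\sin\sqrt{\ve}$. Thus Theorem \ref{degenerate} is sharp, and ellipticity cannot be removed from
Theorems \ref{main} and \ref{oned}.

(iii) Let $d=1$, $\sigma=1$, $b=f=0$, $r=\frac12$ and $g=((1-|x|)^{+},0)$. Then $V^{0}(0)=1$. Start from $(0,2)$, take $q=0$,
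and let $T$ be the first jump time. Stopping before $T$ pays nothing, and the supermartingale $e^{-t/2-|X_{t}|}$ dominates the
discounted payoff. Hence $V^{\ve}(0,2)\leq\mathbb{E}e^{-|X_{T}|}=(1+\sqrt{\ve/2})^{-1}$. So the order $\ve$ fails for general
regime-dependent Lipschitz payoffs, even under (H2).

We do not know whether the transversality condition in (H3) is necessary.
\end{remark}

\section{Stock selling}\label{SS}

We conclude with the example of \cite[Section 7]{LWXZ}, where the error of averaging was examined numerically. The price follows
\[
dX_{t}=b(\alpha_{t})X_{t}dt+\sigma(\alpha_{t})X_{t}dB^{\mathbb{P}}_{t},\qquad X_{0}=x>0,
\]
with constants $b_{i}\in\R$ and $\sigma_{i}>0$. There is no running reward, and $g(x)=x-K$ with $K>0$. The coefficients and
the payoff are unbounded, but ambiguity forces a sale above a level that does not depend on $\ve$. In particular, no relation
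between $r$ and the appreciation rates is needed.

\begin{theorem}
In the stock selling problem, for all $r,\theta>0$ there is $C$ such that
\[
\sup_{x>0,\,i\in\M}|V^{\ve}(x,i)-V^{0}(x,k(i))|\leq C\ve,\qquad0<\ve\leq1.
\]
\end{theorem}

\begin{proof}
Choose $q_{0}>0$ such that $2(b-\sigma q_{0})+\sigma^{2}\leq0$ in every regime of the original and the limit problem. Put
$x_{*}=2K+q_{0}^{2}/(r\theta)$. Let $V$ denote either value function. For $z\geq x_{*}$, the function
\[
w_{z}(x)=\frac{z}{2}-K+\frac{x^{2}}{2z}
\]
dominates $x-K$, with equality at $x=z$. Under the control $q\equiv-q_{0}$, It\^o's formula shows that
\[
e^{-rt}w_{z}(X_{t})+\int_{0}^{t}e^{-rs}\frac{q_{0}^{2}}{2\theta}\,ds
\]
is a nonnegative supermartingale. Starting from $z$, no stopping rule therefore earns more than $z-K$ against this control.
Hence $V(x,\cdot)=x-K$ for $x\geq x_{*}$.

Let $J_{*}$ and $V_{*}$ be the reward and the value for the payoff $\min\{x,x_{*}\}-K$. Clearly $V_{*}\leq V$. For $x<x_{*}$, let
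$\tau_{*}$ be the hitting time of $x_{*}$. Given $q\in\mathcal{U}$, let $q'$ equal $q$ before $\tau_{*}$ and $-q_{0}$ afterwards.
The supermartingale property after $\tau_{*}$ gives
\[
J(x,i;\tau,q')\leq J_{*}(x,i;\tau\wedge\tau_{*},q)\qquad\text{for every }\tau\in\mathcal{S}.
\]
Thus $V=V_{*}$ on $(0,x_{*})$.

In the variable $\log x$, the truncated problem has constant coefficients $b_{i}-\sigma_{i}^{2}/2$ and $\sigma_{i}$, and its
payoff is bounded, Lipschitz and independent of the regime. This change of variables commutes with averaging, so
Theorem \ref{oned} applies.
\end{proof}

\end{document}
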